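# Sketch-and-Lift Without a Model: A Linear-Time Approximation Scheme for the $K$-means Semidefinite Program and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peng–Wei semidefinite program (SDP) for $K$-means has order $n^2$ variables and constraints. Existing sketching methods are guaranteed to solve it only on well-separated data. We give a linear-time approximation scheme for arbitrary data. For any $n$ points in $\mathbb R^p$, it spends $np\cdot\mathrm{poly}(K/\varepsilon)$ operations, solves one weighted SDP on $m\le\min\{K^{O(1/\varepsilon^2)},2^{O(K/\varepsilon)}\}$ points, and lifts the result to an exactly feasible solution within a factor $1+\varepsilon$ of the optimum. Both bounds are essentially optimal. For large $K$, every lift needs $K^{\tilde\Omega(1/\varepsilon^2)}$ points. For fixed $K$, the strong exponential time hypothesis rules out time $n^{2-\delta}2^{o(1/\varepsilon)}$ for any algorithm, so the complexity jumps from nearly linear to at least nearly quadratic at $\varepsilon\asymp1/\log n$. If the solution may have a small negative part, linear time with polynomial dependence on $K/\varepsilon$ is attainable.

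## 1 INTRODUCTION

The semidefinite relaxation of Peng and Wei (2007) gives a lower bound on the $K$-means cost of every data set. Under Gaussian mixtures it also recovers the labels down to the information-theoretic threshold (Chen and Yang, 2021). Its drawback is its size, since the variable is an $n\times n$ matrix with a sign constraint on every entry.

Zhuang, Chen and Yang (2022) proposed *sketch-and-lift*: solve the SDP on $m\ll n$ points and extend the answer to the rest. They sought the smallest workable $m$, and proved that a polylogarithmic subsample can give exact recovery for separated Gaussian mixtures. Clum et al. (2022) replaced the mixture assumption by a deterministic proximity condition, and used subsampled SDPs to certify lower bounds on the $K$-means cost. The nonnegative low-rank method of Zhuang et al. (2024), implemented at large scale by Xu et al. (2026), converges locally in the exact recovery regime.

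These guarantees for finding a solution all concern data on which the relaxation is tight. Otherwise one turns to general-purpose methods (Tepper et al., 2018; Huang and Gleich, 2024), which handle all $n^2$ constraints. This leaves open whether the program itself can be approximated in linear time, and how large a sketch must be when nothing is assumed about the data.

We answer both questions.

1. **Approximation scheme.** On every data set, a sketch of size $K^{O(1/\varepsilon^2)}$ yields an exactly feasible solution with relative error $\varepsilon$, and the sketch is computed in linear time. Size $2^{O(K/\varepsilon)}$ also suffices (Theorem 4.1). To our knowledge this is the first subquadratic approximation scheme for the program, even for $K=2$.
2. **Sketch size.** For $K\ge\varepsilon^{-2}$, the exponent $1/\varepsilon^2$ is optimal for all lifts, up to a factor $\log^2(1/\varepsilon)$ (Theorem 4.2).
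3. **Running time.** For fixed $K$, the dependence $2^{O(1/\varepsilon)}$ is optimal for all truly subquadratic algorithms, under the strong exponential time hypothesis (Theorem 4.3).
4. **Source of the difficulty.** The exponential dependence disappears if entrywise nonnegativity is required only approximately (Theorem 4.5).

Section 2 defines the program and its lifts. Section 3 describes the algorithms, and Section 4 states the guarantees. Appendix A contains the proofs.

## 2 BACKGROUND

### 2.1 SDP relaxed $K$-means

Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$, and let $2\le K\le n$. Define

$$\mathcal Z=\{Z\in\mathbb R^{n\times n}: Z\succeq0,\ Z\ge0,\ Z\mathbf 1=\mathbf 1,\ \operatorname{tr}Z\le K\},$$

$$L(X,Z)=\tfrac12\sum_{i,j}Z_{ij}\|x_i-x_j\|^2=\langle X,(I-Z)X\rangle,\qquad \mathrm{sdp}(X)=\min_{Z\in\mathcal Z}L(X,Z).$$

When $Z$ is the normalized membership matrix of a partition, $L(X,Z)$ is its $K$-means cost. The usual constraint $\operatorname{tr}Z=K$ is restored by mixing $Z$ with $I$, which does not increase the cost. Every $Z\in\mathcal Z$ satisfies $\mathbf 1\mathbf 1^\top/n\preceq Z\preceq I$, and hence

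$$L(X',Z)\le2L(X,Z)+2\|X-X'\|_F^2. \tag{1}$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.2 Weighted programs and lifts

For points $q^{(1)},\dots,q^{(m)}$ with weights $w_u>0$, the weighted program is

$$\min_W\ \tfrac12\sum_{u,v}W_{uv}\|q^{(u)}-q^{(v)}\|^2\quad\text{subject to } W\succeq0,\ W\ge0,\ W\mathbf 1=w,\ \sum_u\frac{W_{uu}}{w_u}\le K. \tag{2}$$

A *lift from $m$ points* is a matrix $Z=S^\top WS$, where $W$ is feasible for (2) with some weights $w$, and $S\in\mathbb R^{m\times n}$ satisfies $S\ge0$, $S\mathbf 1=\mathbf 1$ and $S^\top w=\mathbf 1$. Every lift belongs to $\mathcal Z$ (Lemma A.1).

This definition allows any hard or soft assignment of data points to sketch points. For a hard assignment $i\mapsto u(i)$ with cell sizes $w_u$, it reads

$$Z_{ij}=\frac{W_{u(i)u(j)}}{w_{u(i)}w_{u(j)}}. \tag{3}$$

The partition returned by Zhuang et al. (2022) corresponds to $m=K$ and diagonal $W$.

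## 3 PROPOSED LINEAR TIME APPROXIMATION SCHEME

### 3.1 Quantized sketch-and-lift

We replace each $x_i$ by a point $q_i$ from a small codebook. In high dimension the residuals $x_i-q_i$ cannot be made small. We arrange instead that they contribute nearly the same cost to every feasible $Z$.

Two kinds of error in the Gram matrix are harmless. Errors that are small entry by entry are controlled by $Z\ge0$ and $Z\mathbf 1=\mathbf 1$. Errors that are small in operator norm are controlled by $Z\succeq0$ and $\operatorname{tr}Z\le K$. Using both kinds gives a sketch whose size is polynomial in $K$.

> **Algorithm 1: Quantized sketch-and-lift.** Input: $X,K,\varepsilon$. Set $\eta=c_0\varepsilon$ for a small absolute constant $c_0\le1/2$.
> 1. (Seed) Draw $4K$ centers by the $K$-means++ rule. Let $a_i$ be the center nearest to $x_i$. Put $y_i=x_i-a_i$ and $\phi=\sum_i\|y_i\|^2$.
> 2. (Sketch) Compute $q_1,\dots,q_n$ by Algorithm 2 if $\eta^{-2}\log(K/\eta)\le K/\eta$, and by Algorithm 3 otherwise. If $\phi=0$, take $q_i=x_i$.
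> 3. (Solve) Solve (2) on the distinct values of the $q_i$, weighted by multiplicity.
> 4. (Lift) Return the assignment and $W$, which represent $\hat Z$ through (3).

### 3.2 Greedy quantizer

In each round of the first quantizer, every point takes one short step chosen from a small random dictionary.

> **Algorithm 2.** Set $T=\lceil\eta^{-2}\rceil$, $N=\lceil K^2/\eta^2\rceil$ and $q_i=a_i$. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and perform $t$ rounds of the following.
> 1. Put $r_i=x_i-q_i$ and $v_i=2y_i-r_i$.
> 2. Draw $j_1,\dots,j_N$ independently with probabilities proportional to $\|v_j\|^2$. Draw nothing if all $v_j$ vanish.
> 3. For each $i$, add to $q_i$ the vector nearest to $r_i$ in
> $$\mathcal U_i=\{0\}\cup\{\pm\eta v_{j_l}:l\le N\}\cup\{\pm\eta(a_i-a):a\text{ a center}\}.$$

### 3.3 Spectral quantizer

The second quantizer is better when $K$ is small. It rounds the leading principal coordinates, with a finer grid in directions of larger variance.

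> **Algorithm 3.** Set $D=K/\eta$, $\lambda=\phi/D$ and $\tau=\eta^3/K^2$. Let $Y$ have rows $y_i$, and let $\Pi_A$ project onto the span of the centers.
> 1. By Frequent Directions, find $B$ with $O(D)$ rows and $0\preceq Y^\top Y-B^\top B\preceq\lambda I$.
> 2. Let $(\sigma_k,u_k)_{k\le d}$ be the eigenpairs of $\Sigma=B^\top B+(\phi/K)\Pi_A$ with $\sigma_k>\lambda$.
> 3. If $y_i=0$ or $\|y_i\|^2>\phi/D^2$, put $q_i=x_i$. Divide the other indices into shells $I_s=\{i:2^{s-1}<\|y_i\|\le2^s\}$. Call a shell *light* if $\sum_{i\in I_s}\|y_i\|^2\le\tau\phi$, and *heavy* otherwise.
> 4. In light shells, put $q_i=a_i$.
> 5. In a heavy shell $I_s$, round each $\langle y_i,u_k\rangle$ to one of the two adjacent multiples of $h_{sk}=2^s\lambda/\sqrt{\phi\sigma_k}$, independently and without bias. If the results are $z_{ik}h_{sk}$, put $q_i=a_i+\sum_kz_{ik}h_{sk}u_k$.

**Remark 3.1 (Related work on coresets and subsampling).** Refining until the gain stalls, and keeping the residual as an additive constant, appears in the $K$-means coresets of Feldman et al. (2020). The same energy argument underlies the regularity lemma of Frieze and Kannan (1999). Algorithm 2 is a form of matching pursuit (Mallat and Zhang, 1993).

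Ordinary coresets preserve the cost of each set of $K$ centers. A fractional $Z$ is not described by $K$ centers, so those guarantees do not apply here. Barak et al. (2011) prove subsampling theorems for the value of basic SDP relaxations of constraint satisfaction problems. They also show that additional constraints can defeat subsampling.

**Remark 3.2 (Kernels).** Seeding and Algorithm 2 use only squared norms and inner products with $O(K^2/\varepsilon^4)$ sampled data points, because every $q_i$ lies in their span. The $K$-means SDP of any positive semidefinite kernel can therefore be approximated from $n\cdot\mathrm{poly}(K/\varepsilon)$ kernel evaluations, with $m\le(K/\varepsilon)^{O(1/\varepsilon^2)}$.

## 4 APPROXIMATION GUARANTEES AND LOWER BOUNDS

Upper bounds count real arithmetic operations, with unit-cost rounding and table look-up and the usual cost for singular value decompositions. Let $Q$ be the matrix with rows $q_i$.

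**Theorem 4.1 (Linear-time approximation scheme).** *Let $X$ be arbitrary and $\varepsilon\in(0,1]$. Apart from Step 3, Algorithm 1 uses $np\cdot\mathrm{poly}(K/\varepsilon)$ operations. Its sketch has size*

$$m\le\exp\Big(C\min\Big\{\frac{\log K}{\varepsilon^2},\frac K\varepsilon\Big\}\Big),$$

*and $\hat Z\in\mathcal Z$. With probability at least $0.9$, there is a number $\kappa$ such that*

$$|L(X,Z)-L(Q,Z)-\kappa|\le\frac\varepsilon{10}L(X,Z)\quad\text{for all }Z\in\mathcal Z, \tag{4}$$

*and consequently $L(X,\hat Z)\le(1+\varepsilon)\,\mathrm{sdp}(X)$.*

The theorem assumes nothing about separation, balance or boundedness. It implies that every instance has a feasible $(1+\varepsilon)$-optimal solution whose rank is bounded independently of $n$ and $p$. Since (4) is uniform in $Z$, it also holds over the feasible set of any tighter relaxation.

Step 3 need not be solved exactly, as the proof tolerates additive error $\varepsilon\,\mathrm{sdp}(X)/2$. For $b$-bit integer data, this accuracy costs $O(m^2p)+\mathrm{poly}(m,b,\log(np/\varepsilon))$ operations (see the end of Appendix A.3). For fixed $\varepsilon$ the whole scheme is thus polynomial in $K$.

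The next result shows that the degree of the polynomial bound on $m$ must grow.

**Theorem 4.2 (Lower bound on sketch size).** *Let $\varepsilon\le1/4$ and $K\ge\varepsilon^{-2}$. There is a data set $X$ such that every lift $Z$ from $m$ points with $L(X,Z)\le(1+\varepsilon)\,\mathrm{sdp}(X)$ satisfies*

$$\log m\ge\frac{\log K}{2048\,\varepsilon^2\log^2(1/\varepsilon)}.$$

This bound is unconditional. The sketch and the assignment may depend on all the data and may take unlimited time to compute.

For fixed $K$ we prove a lower bound against all algorithms. It assumes the strong exponential time hypothesis for randomized algorithms (SETH). The output $Z$ may be given in any form from which its diagonal, and its product with a vector in $\{0,\pm1\}^n$, can be evaluated to inverse-polynomial precision within the stated time. This covers lifts and explicit factorizations $Z=UU^\top$.

**Theorem 4.3 (Lower bound on time).** *Assume SETH. For every $K\ge2$ and $\delta>0$ there is $c>0$ such that no randomized $O(n^{2-\delta})$-time algorithm does the following: given $X\in\{0,\pm1\}^{n\times p}$ with $p\le c^{-1}\log n$, output with probability at least $2/3$ a matrix $Z\in\mathcal Z$ with*

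$$L(X,Z)\le\Big(1+\frac c{\log n}\Big)\mathrm{sdp}(X).$$

*In particular, no approximation scheme runs in time $n^{2-\delta}\,2^{o(1/\varepsilon)}\,\mathrm{poly}(p)$.*

Taking $\varepsilon=CK/\log n$ in Theorem 4.1, with $C$ large, makes $m$ a small power of $n$. The two theorems therefore locate a transition.

**Corollary 4.4.** *Fix $K\ge2$, and consider integer data of polylogarithmic dimension and bit length. Relative error $O(1/\log n)$ is attainable in $n\,\mathrm{polylog}\,n$ operations. Under SETH, relative error $o(1/\log n)$ requires time $n^{2-o(1)}$.*

The obstruction comes from exact nonnegativity. Write $(Z_-)_{ij}=\max\{-Z_{ij},0\}$.

**Theorem 4.5 (Polynomial dependence under near feasibility).** *Let $X$ be arbitrary and $\varepsilon\in(0,1]$. Using $np\cdot\mathrm{poly}(K/\varepsilon)$ operations and one program (2) on $\mathrm{poly}(K)$ points, one can compute $Z=UU^\top$ with $Z\preceq I$, $Z\mathbf 1=\mathbf 1$ and $\operatorname{tr}Z\le K$ such that, with probability at least $2/3$,*

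$$\|Z_-\|_F\le\varepsilon\qquad\text{and}\qquad L(X,Z)\le(1+\varepsilon)\,\mathrm{sdp}(X).$$

Thus any two of linear time, polynomial dependence on $1/\varepsilon$, and exact feasibility can be achieved together. Under SETH, all three cannot.

Some questions remain open. Our bounds do not determine the sketch size when $1\ll K\ll\varepsilon^{-2}$. Theorem 4.3 concerns finding a solution, and says nothing about estimating the optimal value alone. Our guarantees are for the objective, so they complement the label recovery theorems of Zhuang et al. (2022) without implying them. We have not optimized constants or run experiments.

## A PROOF OF MAIN RESULTS

### A.1 Auxiliary lemmas

We use three published results.

- **(F1)** (Wei, 2016.) Drawing $2k$ centers by the $K$-means++ rule gives expected cost at most $C$ times the optimal $k$-means cost.
- **(F2)** (Liberty, 2013.) Given $Y\in\mathbb R^{n\times p}$ and an even $\ell$, Frequent Directions computes in $O(np\ell)$ operations a matrix $B\in\mathbb R^{\ell\times p}$ with $0\preceq Y^\top Y-B^\top B\preceq(2\|Y\|_F^2/\ell)I$.
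- **(F3)** (Rubinstein, 2018, Theorem 4.1.) Under SETH, for every $\delta>0$ there are $\varepsilon_0,C_0>0$ with the following property. Approximating within a factor $1+\varepsilon_0$ the least Hamming distance between two sets of $N$ binary vectors of dimension at most $C_0\log N$ requires time $\Omega(N^{2-\delta})$.

**Lemma A.1 (Transfer).** *Let $W$ be feasible for (2) with weights $w$. Let $S\ge0$ satisfy $S\mathbf 1=\mathbf 1$ and $S^\top w=w'>0$. Then $S^\top WS$ is feasible with weights $w'$.*

*Proof.* Only the trace constraint needs checking. By Cauchy–Schwarz, for every vector $f$,

$$\sum_v\frac{(\sum_uf_uS_{uv})^2}{w'_v}\le\sum_v\sum_u\frac{f_u^2S_{uv}}{w_u}=\sum_u\frac{f_u^2}{w_u}.$$

Thus $S\operatorname{diag}(w')^{-1}S^\top\preceq\operatorname{diag}(w)^{-1}$. Take the inner product with $W\succeq0$. ∎

The lemma applies both to lifting and to summing a matrix $Z\in\mathcal Z$ over cells. Hence the matrix $\hat Z$ of Algorithm 1 is feasible and minimizes $L(Q,\cdot)$ over $\mathcal Z$.

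The next lemma compares the seeds with the SDP value. It adapts the filtering argument of Lin and Vitter (1992).

**Lemma A.2 (Seeds).** *The optimal $2K$-means cost is at most $128\,\mathrm{sdp}(X)$. Hence $\phi\le C\,\mathrm{sdp}(X)$ with probability at least $0.99$.*

*Proof.* Let $Z$ be optimal, $L=L(X,Z)$ and $d_{ij}=\|x_i-x_j\|$. Let $\rho_i\ge0$ be the least radius with $\sum_{j:d_{ij}\le\rho_i}Z_{jj}\ge1/2$. It exists because $\operatorname{tr}Z\ge1$, and the triangle inequality gives $|\rho_i-\rho_j|\le d_{ij}$.

Put $\mu_{ij}=\min\{\rho_i,\rho_j\}$. Using $Z_{ij}\le(Z_{ii}+Z_{jj})/2$ and symmetry,

$$\sum_{i,j}Z_{ij}\mu_{ij}^2\le\sum_{d_{ij}\ge\mu_{ij}}Z_{ij}d_{ij}^2+\sum_{d_{ij}<\mu_{ij}}Z_{jj}\mu_{ij}^2\le2L+\tfrac12\|\rho\|^2.$$

Since $\rho_i\le\mu_{ij}+d_{ij}$, Minkowski's inequality gives $\|\rho\|\le\sqrt{2L+\|\rho\|^2/2}+\sqrt{2L}$. Therefore $\|\rho\|^2\le32L$.

Scan the closed balls with center $x_i$ and radius $\rho_i$ in order of increasing radius. Keep each ball that is disjoint from those already kept. Each kept ball carries trace at least $1/2$, so at most $2K$ are kept. Every $x_i$ lies within $2\rho_i$ of a kept center, which proves the first claim. The second follows from (F1) and Markov's inequality. ∎

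### A.2 Proof outline for Theorem 4.1

Let $A,R,V$ have rows $a_i$, $r_i=x_i-q_i$ and $v_i=2y_i-r_i$. Then $X+Q=V+2A$, and for $Z\in\mathcal Z$,

$$\begin{aligned}L(X,Z)-L(Q,Z)&=\langle R,(I-Z)(V+2A)\rangle\\&=\langle R,V\rangle-\sum_{i,j}Z_{ij}\langle r_i,v_j\rangle+2\sum_{i,j}Z_{ij}\langle r_i,a_i-a_j\rangle.\end{aligned} \tag{5}$$

The first term does not depend on $Z$. To control the other two, call $Q$ *regular* if there are numbers $\alpha_i\ge0$ and a matrix $E$ such that, for all $i,j$,

$$\sum_i\alpha_i\le C\eta\phi,\qquad\|E\|_{\rm op}\le C\eta\phi/K, \tag{R1}$$

$$|\langle r_i,v_j\rangle-E_{ij}|\le\alpha_i+\alpha_j, \tag{R2}$$

$$|\langle r_i,a_i-a_j\rangle|\le\alpha_i+\eta\|a_i-a_j\|^2. \tag{R3}$$

Step 1 shows that regularity gives the approximation guarantee. Steps 2 and 3 show that each quantizer is regular with probability at least $0.98$, and count its values.

### A.3 Proof of Theorem 4.1

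**Step 1: regularity implies the guarantee.** Suppose $Q$ is regular and $\phi\le C\,\mathrm{sdp}(X)$. Take $\kappa=\langle R,V\rangle$. The matrix $Z$ is doubly stochastic, and $|\langle E,Z\rangle|\le K\|E\|_{\rm op}$. So (5) and (1) give

$$\begin{aligned}|L(X,Z)-L(Q,Z)-\kappa|&\le4\sum_i\alpha_i+K\|E\|_{\rm op}+4\eta L(A,Z)\\&\le C\eta\big(\phi+L(X,Z)\big)\le C\eta L(X,Z).\end{aligned}$$

This is (4) when $c_0$ is small. If $\hat Z$ minimizes $L(Q,\cdot)$ to within $\varepsilon\,\mathrm{sdp}(X)/2$, apply (4) to $\hat Z$ and to an optimum for $X$. We obtain

$$(1-\varepsilon/10)L(X,\hat Z)\le(1+\varepsilon/10+\varepsilon/2)\,\mathrm{sdp}(X),$$

and hence $L(X,\hat Z)\le(1+\varepsilon)\,\mathrm{sdp}(X)$.

**Step 2: the greedy quantizer.** For the analysis, run all $T$ rounds, independently of $t$. In one round, $\|r_i\|^2$ decreases by

$$g_i=\max_{u\in\mathcal U_i}\big(2\langle r_i,u\rangle-\|u\|^2\big)\ge0.$$

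Thus $\|r_i\|\le\|y_i\|$ and $\|v_i\|\le3\|y_i\|$ at all times. The decreases, summed over all points and rounds, total at most $\phi$.

Now let $r_i,v_i$ refer to the output after $t$ rounds, and let $g_i$ refer to round $t+1$. Since $t$ is uniform,

$$\mathbb E\sum_ig_i\le\phi/T\le\eta^2\phi.$$

Set $\alpha_i=g_i/(2\eta)+\eta\|v_i\|^2/2$, so that $\mathbb E\sum_i\alpha_i\le5\eta\phi$. The vectors $\pm\eta(a_i-a_j)$ lie in $\mathcal U_i$, which gives (R3).

Define the score $s_i(j)=2\eta|\langle r_i,v_j\rangle|-\eta^2\|v_j\|^2$. Let $E_{ij}=\langle r_i,v_j\rangle$ if $s_i(j)>g_i$, and $E_{ij}=0$ otherwise. Then (R2) holds.

To bound $E$, condition on the state after $t$ rounds. We may assume $V\ne0$. Let $j_0$ be one more independent draw from the sampling distribution. Since $g_i\ge\max_{1\le l\le N}s_i(j_l)$, exchangeability gives $\mathbb P(s_i(j_0)>g_i)\le1/(N+1)$. Hence

$$\mathbb E\|E\|_F^2\le\sum_i\|r_i\|^2\,\mathbb E\sum_j\|v_j\|^2\,\mathbf 1\{s_i(j)>g_i\}\le\frac{\|R\|_F^2\|V\|_F^2}{N+1}\le\frac{9\eta^2\phi^2}{K^2}.$$

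Markov's inequality gives (R1) with probability at least $0.98$.

Each $q_i$ is determined by $a_i$ and one dictionary index per round. So $m\le4K(1+2N+8K)^T$, and $\log m\le C\eta^{-2}\log(K/\eta)$. The cost is $O(npNT)$.

**Step 3: the spectral quantizer.** We have $\operatorname{tr}\Sigma\le5\phi$, so $d\le\sum_k\sigma_k/\lambda\le5D$.

*Size.* In a heavy shell, $\sum_kh_{sk}^2\le4^sd\lambda/\phi\le5\cdot4^s$. Therefore $\|q_i-a_i\|\le4\cdot2^s$, which is equivalent to $\sum_kz_{ik}^2\lambda/\sigma_k\le16D$. The number of integer vectors satisfying this inequality is at most

$$e^{16D}\prod_k\sum_{z\in\mathbb Z}e^{-z^2\lambda/\sigma_k}\le e^{16D}\prod_k\big(1+\sqrt{\pi\sigma_k/\lambda}\big)\le e^{25D}.$$

There are at most $1/\tau$ heavy shells, and at most $D^2$ points have $\|y_i\|^2>\phi/D^2$. Hence

$$m\le D^2+4K(1+e^{25D}/\tau)\le e^{CD}.$$

The bound on $\|q_i-a_i\|$ also gives $\|r_i\|\le C\|y_i\|$, so $\|V\|_F^2\le C\phi$. The cost is $np\cdot\mathrm{poly}(D)$ by (F2).

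*Heavy rows.* Put $\Lambda=\Sigma+\lambda I$, so that $Y^\top Y\preceq\Lambda$. Let $R_H$ be $R$ with all rows outside heavy shells set to zero. We claim that, with probability at least $0.99$,

$$\|R_H\Lambda^{1/2}\|_{\rm op}\le C\lambda. \tag{6}$$

Let $\Pi$ project onto the span of the $u_k$. A heavy row is $r_i=(I-\Pi)y_i+e_i$, where $e_i$ is the rounding error. The first part contributes at most $\|Y\Lambda^{-1/2}\|_{\rm op}\|(I-\Pi)\Lambda\|_{\rm op}\le2\lambda$.

For the second part, put $f_i=\Lambda^{1/2}e_i$. In the basis $(u_k)$, the coordinates of these vectors are independent and centered. Their squares are at most

$$2\sigma_kh_{sk}^2\le b_i:=8\lambda^2\|y_i\|^2/\phi.$$

Over heavy rows, $\sum_ib_i\le8\lambda^2$ and $\max_ib_i\le8\lambda^2/D^2$. Therefore

$$\mathbb E\sum_if_if_i^\top\preceq8\lambda^2I,\qquad\mathbb E\Big\|\sum_i\big(f_if_i^\top-\mathbb Ef_if_i^\top\big)\Big\|_F^2\le d^2\sum_ib_i^2\le C\lambda^4.$$

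Markov's inequality proves (6).

The rows of $V+R_H$ are $y_i$ or $2y_i$. Since $\Lambda\succeq\lambda I$, (6) gives $\|V\Lambda^{-1/2}\|_{\rm op}\le C$. So $E'=R_HV^\top$ satisfies $\|E'\|_{\rm op}\le C\lambda$. Moreover $\Pi_A\preceq(K/\phi)\Lambda$, and $\Pi_A$ has rank at most $4K$. Hence

$$\|R_H\Pi_A\|_F^2\le4K\cdot\frac K\phi\cdot C\lambda^2\le C\eta^2\phi. \tag{7}$$

*Light rows.* Here $r_i=y_i$. Call two positive numbers *comparable* if their ratio lies in $[\eta,1/\eta]$. If $\alpha,\beta\ge0$ are not comparable, then $\alpha\beta\le\eta(\alpha^2+\beta^2)$. The light rows whose norms are comparable to a given number lie in at most $C/\eta$ shells. Their squared norms therefore sum to at most

$$C\tau\phi/\eta=C\eta^2\phi/K^2. \tag{8}$$

Let $E''_{ij}=\langle y_i,v_j\rangle$ if $i$ is light and $\|y_i\|,\|v_j\|$ are comparable, and $E''_{ij}=0$ otherwise. By (8),

$$\|E''\|_F^2\le C\|V\|_F^2\,\eta^2\phi/K^2\le C\lambda^2.$$

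Let $\mathcal N$ be the set of light rows whose norms are comparable to some distance between two centers. There are at most $8K^2$ such distances, so (8) gives $\sum_{i\in\mathcal N}\|y_i\|^2\le C\eta^2\phi$.

*Regularity.* Take $E=E'+E''$ and

$$\alpha_i=\eta\big(\|y_i\|^2+\|v_i\|^2\big)+\eta^{-1}\|\Pi_Ar_i\|^2\,\mathbf 1\{i\text{ heavy}\}+\eta^{-1}\|y_i\|^2\,\mathbf 1\{i\in\mathcal N\}.$$

The bounds above, including (7), give (R1). Condition (R2) holds with zero error, except for light rows with incomparable norms, where the product inequality applies. The same inequality gives (R3) for light rows outside $\mathcal N$. For heavy rows and rows in $\mathcal N$, (R3) follows from $\alpha\beta\le\alpha^2/\eta+\eta\beta^2$, since $a_i-a_j$ lies in the range of $\Pi_A$. All remaining rows have $r_i=0$.

**Step 4: conclusion.** Algorithm 1 achieves $\log m\le C\min\{\eta^{-2}\log(K/\eta),K/\eta\}$. If $K\ge1/\eta$, the first term is at most $2\eta^{-2}\log K$. Otherwise the second is at most $\eta^{-2}$. This proves the size bound. The total failure probability is at most $0.03$. ∎

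*Cost of the small program.* Suppose $X$ has $b$-bit integer entries and more than $K$ distinct rows, since otherwise the problem is trivial. Sum an optimal $Z$ over identical rows to get $W$. Lemma A.1 gives

$$\mathrm{sdp}(X)\ge\tfrac12\sum_u(1-W_{uu}/w_u)\ge\tfrac12,$$

so additive accuracy $\varepsilon/4$ suffices. Within its affine hull, the feasible set of (2) contains a ball of radius $1/\mathrm{poly}(n)$ around $(1-\frac1{2m})ww^\top/n+\frac1{2m}\operatorname{diag}(w)$. The ellipsoid method therefore finds a feasible point of the required accuracy within the cost stated in Section 4.

### A.4 Proof of Theorem 4.2

Let $b=\lfloor1/(4\varepsilon^2)\rfloor$ and $t=\lfloor\log K/\log(1+b)\rfloor$. Since $1+b\le\varepsilon^{-2}\le K$, we have $t\ge1$. The data set is the cube $\{\pm1\}^{tb}$, with its coordinates divided into $t$ blocks of size $b$. For $Z\in\mathcal Z$ put

$$g(Z)=n^{-1}\sum_{x,y}Z_{xy}\langle x,y\rangle,\qquad\text{so that}\qquad L(X,Z)/n=tb-g(Z).$$

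**Step 1: a good feasible solution.** Let $s_l(x,y)$ be the inner product on block $l$. We use a squared kernel, as in linear programming bounds for codes:

$$Z^\circ_{xy}=\frac1n\prod_{l=1}^t\frac{(1+s_l(x,y)/\sqrt b)^2}2.$$

This matrix is nonnegative, and it is positive semidefinite by the Schur product theorem. Its trace is $((1+\sqrt b)^2/2)^t\le(1+b)^t\le K$.

For fixed $x$ and uniform $y$, the $s_l$ are independent and symmetric, with variance $b$. Hence $Z^\circ\mathbf 1=\mathbf 1$ and $g(Z^\circ)=t\sqrt b$. Every $(1+\varepsilon)$-optimal $Z$ therefore satisfies

$$g(Z)\ge t\sqrt b-\varepsilon tb\ge t\sqrt b/2. \tag{9}$$

**Step 2: an information bound for lifts.** Let $Z=S^\top WS$. Draw $(u,v)$ from the distribution $W/n$. Then draw $x$ and $y$ independently from rows $u$ and $v$ of $S$. Both are uniform on the cube, and they are conditionally independent given $v$. Thus

$$g(Z)=\mathbb E\big\langle\mathbb E[x\mid v],\mathbb E[y\mid v]\big\rangle.$$

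Any law $\nu$ on the cube satisfies $\|\mathbb E_\nu x\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathrm{uniform})$. This follows from the variational formula for relative entropy and the bound $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\|\theta\|^2/2}$ for uniform $x$. By Cauchy–Schwarz,

$$g(Z)\le2\sqrt{I(x;v)\,I(y;v)},$$

where $I$ denotes mutual information. Clearly $I(y;v)\le\log m$.

The matrix $M=\operatorname{diag}(w)^{-1/2}W\operatorname{diag}(w)^{-1/2}$ is positive semidefinite and similar to a stochastic matrix, so its spectrum lies in $[0,1]$. Data processing and Jensen's inequality give

$$I(x;v)\le I(u;v)\le\log\sum_{u,v}\frac{W_{uv}^2}{w_uw_v}=\log\operatorname{tr}M^2\le\log\operatorname{tr}M\le\log K.$$

Together with (9), this yields $\log m\ge t^2b/(16\log K)$. Finally, $t\ge\log K/(4\log(1/\varepsilon))$ and $b\ge1/(8\varepsilon^2)$. ∎

### A.5 Proof outline for Theorem 4.3

We encode a closest pair instance in data for which an affine function of the Gram matrix would be optimal, except that it is negative at the close pair. As in Feige and Schechtman (2002), high dimension makes the other constraints hold automatically.

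A feasible solution must deviate from an affine kernel at one endpoint of the close pair. A nearly optimal solution can deviate on only a small fraction of the points. The solver therefore shortens the list of candidates, and recursion finds the pair.

### A.6 Proof of Theorem 4.3

We may assume $\delta\le1/2$, and we take $N$ large.

**Step 1: a hard search problem.** Consider two lists of $N$ vectors in $\{\pm1\}^d$, with $d\le C_0\log N$, and an integer $s$ with $|s|\le d$. Call a pair $(a,b)$ from the two lists *close* if $\langle a,b\rangle>s$. Call it a *witness* if $\langle a,b\rangle\ge s+\gamma\log N$. The task is to find a close pair, given that a witness exists.

For suitable constants $C_0\ge1$ and $\gamma\in(0,1)$, this task cannot be solved in time $O(N^{2-\delta/3})$. To see this, apply (F3) with $\delta/4$. Trying every $s$ would determine the least distance up to additive error $\gamma\log N$. If that distance is at most $\zeta\log N$, for a small constant $\zeta$, listing Hamming balls finds it exactly in time $O(N^{3/2})$. Otherwise the relative error is at most $\gamma/\zeta$, which is below $\varepsilon_0$ for small $\gamma$.

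Set $\ell=2^{\lceil4/\delta\rceil}$. By repeating vectors and decreasing $\gamma$, assume that $N$ is a power of $\ell$. Fix

$$\theta=\frac1{2(K-1)},\quad C_1=\max\Big\{8C_0,\frac8{\theta^2}\Big\},\quad\gamma'=\frac\gamma{2C_1},\quad\beta=\frac{\gamma'^2}{2048K^2\ell},\quad c=\frac{\beta\delta}{16C_1},$$

and let $p=\lceil C_1\log N\rceil$. Suppose a solver as in the theorem exists for this $c$. Steps 2–4 prove the following.

**Claim.** *Consider two sublists of size $N'\in[N^{\delta/8},N]$ that contain a fixed witness. In time $N'^{\,2-\delta}\,\mathrm{polylog}\,N$, with probability at least $1/2$, one can either find a close pair, or mark $N'/\ell$ elements of each sublist so that an endpoint of the witness is marked.*

First compare $\lceil2/\beta\rceil$ random elements with the whole opposite sublist. If at least a $\beta$ fraction of the elements belong to close pairs, this succeeds with probability at least $1/2$. We may therefore assume that this fraction, $\beta'$, is less than $\beta$.

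**Step 2: the data set.** Choose $v\in\{\pm1\}^{p-d}$ with coordinate sum in $[s-\theta p,\,s-\theta p+2]$. This is possible because $p\ge8d$ and $\theta\le1/2$. Define $2N'$ *base points* $\xi_a=(a,\mathbf 1)$ and $\xi_b=(-b,v)$ in $\{\pm1\}^p$.

Base points from the same sublist have nonnegative inner product. A pair that is not close has inner product at least $-\theta p$. The witness has inner product at most $-(\theta+\gamma')p$.

We make the data isotropic by taking signed permutations of the base points. Let $k=\lceil3\log_2p\rceil$. Draw independent uniform vectors $g_j\in\mathbb F_2^k$ and independent uniform signs $\sigma_{hj}$, for $h,j\in\mathbb Z_p$. With $P$ the cyclic shift, let

$$O_{h,u}=P^h\operatorname{diag}\big(\sigma_{hj}(-1)^{\langle u,g_j\rangle}\big)_j,\qquad h\in\mathbb Z_p,\ u\in\mathbb F_2^k.$$

This family has $M=p2^k\le2p^4$ members. With probability $1-o(1)$ the $g_j$ are distinct and nonzero. In that case, for every $p\times p$ matrix $H$,

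$$\operatorname{avg}_OO=0,\qquad\operatorname{avg}_OO^\top HO=\frac{\operatorname{tr}H}pI. \tag{10}$$

For the second identity, averaging over $u$ removes the off-diagonal entries, and averaging over $h$ equalizes the diagonal.

For members $O,O'$ with different indices, $\langle O\xi,O'\xi'\rangle$ is a sum of $p$ independent uniform signs. By Hoeffding's inequality it is below $-\theta p$ with probability at most $N^{-4}$. A union bound shows that, with probability $1-o(1)$, all these inner products are at least $-\theta p$. Assume both events hold.

Let $X$ consist of the $2N'M$ points $O\xi$ and equally many copies of the origin, so $n=4N'M$. By (10), $X^\top\mathbf 1=0$ and $X^\top X=(n/2)I$. Thus $\Pi=(2/n)XX^\top$ is a projection, and

$$L(X,Z)=\frac n2\big(p-\operatorname{tr}\Pi Z\big).$$

**Step 3: the output is nearly affine.** Obtain $X'$ from $X$ by setting to zero all copies of the base points that belong to close pairs. The matrix

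$$Z^\circ=\frac1n\Big(\mathbf 1\mathbf 1^\top+\frac{X'X'^\top}{\theta p}\Big)$$

is positive semidefinite and nonnegative. It has unit row sums and trace at most $1+1/(2\theta)=K$. Since $X^\top X'=(1-\beta')(n/2)I$, we have $\operatorname{tr}\Pi Z^\circ=(K-1)(1-\beta')^2$.

Our choice of $c$ ensures $c/\log n\le\beta/p$, and in particular $p\le c^{-1}\log n$. So with probability at least $2/3$, the solver returns $Z\in\mathcal Z$ with

$$\operatorname{tr}\Pi Z\ge\operatorname{tr}\Pi Z^\circ-\beta\ge K-1-2K\beta.$$

Write $nZ-\mathbf 1\mathbf 1^\top=FF^\top$, and decompose $F=XG+\Omega$ with $\Omega=(I-\Pi)F$. Put $g=\|G\|_F^2$. Then $\operatorname{tr}\Pi Z=g/2$ and $\operatorname{tr}Z-1=g/2+\|\Omega\|_F^2/n$. Therefore

$$\theta^{-1}-4K\beta\le g\le\theta^{-1},\qquad\|\Omega\|_F^2\le2K\beta n. \tag{11}$$

For a base point $\xi$, let $\omega(\xi)^2$ be the mean squared norm of the $M$ rows of $\Omega$ that correspond to its copies. By (11),

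$$\sum_\xi\omega(\xi)^2\le8K\beta N'. \tag{12}$$

**Step 4: nonnegativity exposes the witness.** Let $\xi,\xi'$ be the base points of the witness, and put $\omega=\max\{\omega(\xi),\omega(\xi')\}$. Average the nonnegative entries $nZ_{O\xi,O\xi'}$ over $O$. By (10) with $H=GG^\top$, and Cauchy–Schwarz,

$$0\le1+g\frac{\langle\xi,\xi'\rangle}p+2\sqrt g\,\omega+\omega^2\le2K\beta-\gamma'+2\sqrt{2K}\,\omega+\omega^2.$$

The last step uses $1-g\theta\le2K\beta$ and $1\le g\le2K$, both from (11). Since $2K\beta\le\gamma'/2$, it follows that

$$\omega\ge\omega_0:=\frac{\gamma'}{8\sqrt K}.$$

By (12) and the choice of $\beta$, at most $N'/\ell$ base points have $\omega(\cdot)\ge\omega_0/2$. Marking the $N'/\ell$ largest values in each sublist therefore marks an endpoint of the witness. This remains true if the values are computed with error at most $\omega_0/5$.

The squared row norms of $\Omega$ form the diagonal of $(I-\Pi)(nZ-\mathbf 1\mathbf 1^\top)(I-\Pi)$. They are obtained from the diagonal of $Z$ and the $p$ columns of $ZX$ in $O(np^2)$ further operations. This proves the Claim.

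**Step 5: recursion.** The pairs with a marked endpoint are covered by $2\ell$ instances of size $N'/\ell$. Recurse on these, and use exhaustive search once the size falls below $N^{\delta/8}$.

The depth $J$ satisfies $2^J\le N^{\delta/4}$. Level $j$ has at most $2^J\ell^j$ instances of size $N/\ell^j$, so it costs at most $2^JN^{2-\delta}\,\mathrm{polylog}\,N$. The leaves cost $O(2^JN^{1+\delta/8}d)$.

Following one instance that contains the witness at each level shows that a run finds a close pair with probability at least $2^{-J}$. So $3\cdot2^J$ independent runs succeed with probability at least $0.9$. Their total time is $N^{2-\delta/2}\,\mathrm{polylog}\,N$, which contradicts Step 1. ∎

### A.7 Proof of Theorem 4.5

We combine the conditional gradient method of Hazan (2008) with the column sampling of Frieze et al. (2004).

Run Algorithm 1 with accuracy parameter $1$, and let $\nu=L(X,\hat Z)$. With probability at least $0.9$, we have $\mathrm{sdp}(X)\le\nu\le2\,\mathrm{sdp}(X)$ and $\phi\le C\nu$. Assume this event. If $\nu=0$, return $\hat Z$.

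**Step 1: a penalized program.** Set $\mu=2\nu/\varepsilon^2$, and minimize

$$f(Z)=L(X,Z)+\mu\|Z_-\|_F^2\quad\text{over}\quad\mathcal D=\{Z:\mathbf 1\mathbf 1^\top/n\preceq Z\preceq I,\ \operatorname{tr}Z\le K\}.$$

Every $Z\in\mathcal D$ has $Z\mathbf 1=\mathbf 1$ and $L(X,Z)\ge0$. Since $\mathcal Z\subset\mathcal D$, we have $\min f\le\mathrm{sdp}(X)$. Any $Z\in\mathcal D$ with $f(Z)\le(1+\varepsilon)\,\mathrm{sdp}(X)$ satisfies both conclusions of the theorem.

The function $f$ is convex and $2\mu$-smooth, and $\mathcal D$ has squared Frobenius diameter at most $2K$. Start from $Z_0=\mathbf 1\mathbf 1^\top/n$. At step $t$, move a fraction $\gamma_t=2/(t+2)$ toward an approximate maximizer over $\mathcal D$ of $\langle H_t,\cdot\rangle$, where

$$H_t=-\nabla f(Z_t)=XX^\top+2\mu(Z_t)_-.$$

Suppose each maximizer has expected additive error at most $\xi$. Then $h_t=\mathbb Ef(Z_t)-\min f$ satisfies

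$$h_{t+1}\le(1-\gamma_t)h_t+\gamma_t\xi+2\mu K\gamma_t^2.$$

By induction, $h_T\le\xi+8\mu K/(T+2)$. With $\xi=\varepsilon\nu/100$ and $T=\lceil CK/\varepsilon^3\rceil$, Markov's inequality gives the required bound with probability at least $0.9$.

**Step 2: each iteration takes linear time.** Suppose $\hat H$ is symmetric, has rank $\mathrm{poly}(K/\varepsilon)$ and is given in factored form. Compress it to $\mathbf 1^\perp$, and take the projection onto the eigenvectors of its largest positive eigenvalues, at most $K-1$ of them. Adding $\mathbf 1\mathbf 1^\top/n$ gives a maximizer for $\hat H$. Its error for $H_t$ is at most $2K\|H_t-\hat H\|_{\rm op}$. All iterates have rank $O(KT)$ and are stored as factors. It remains to approximate the two terms of $H_t$.

For the first term, apply (F2) to $Y$. Let $P$ project onto the span of the resulting $\ell$ rows and the centers. Then

$$\|XX^\top-XPX^\top\|_{\rm op}=\|Y(I-P)\|_{\rm op}^2\le2\phi/\ell.$$

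For the second term, put $B=(Z_t)_-$. Each column $B_j$ is computable in $O(nKT)$ operations, and $\|B_j\|^2\le(Z_t^2)_{jj}\le(Z_t)_{jj}$. The probabilities $\pi_j=(Z_t)_{jj}/\operatorname{tr}Z_t$ therefore satisfy $\pi_j\ge\|B_j\|^2/K$.

Let $F$ consist of $s$ independently sampled columns $B_j/\sqrt{s\pi_j}$, and let $U_0$ be an orthonormal basis of its range. A variance computation gives $\mathbb E\|B^2-FF^\top\|_F^2\le K^2/s$. Since $(I-U_0U_0^\top)F=0$,

$$\|B-BU_0U_0^\top\|_{\rm op}^2\le\|B^2-FF^\top\|_F.$$

Estimate $BU_0=\sum_jB_j(U_0)_{j\cdot}$ without bias from $s^2$ fresh samples. The expected squared Frobenius error is at most $K\|U_0\|_F^2/s^2\le K/s$. Multiply this estimate by $U_0^\top$ and symmetrize. The result $\hat B$ has rank at most $2s$, and

$$\mathbb E\|B-\hat B\|_{\rm op}\le2K^{1/2}s^{-1/4}.$$

Taking $\ell,s=\mathrm{poly}(K/\varepsilon)$ makes the expected error of each iteration at most $\xi$. The total cost is $np\cdot\mathrm{poly}(K/\varepsilon)$, and the overall success probability is at least $0.8$. ∎
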